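# A (13/10 + ε)-approximation for minimum size {1,2}-connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every pair of vertices of a simple unweighted graph asks for either one or two disjoint paths, and that we want a subgraph with the fewest edges that provides them. The problem has a vertex-disjoint and an edge-disjoint version. Krysta and Kumar gave 3/2-approximation algorithms for both in 2001, and we know of no later improvement. For every fixed ε > 0 we give a deterministic polynomial time (13/10 + ε)-approximation algorithm for both versions, with arbitrary requirements in {1,2}.

## 1 Introduction

In many networks all sites must be able to communicate, but only some connections must survive a failure. The designer then has to decide which sites to place on cycles, as well as how to build those cycles cheaply. We study the unweighted form of this task.

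**Problem statement.** We are given a simple undirected graph G and a requirement r(u,v) ∈ {1,2} for each pair of vertices. The problem {1,2}-VC asks for a spanning subgraph with the fewest edges in which each pair u, v is joined by r(u,v) internally vertex-disjoint paths. In {1,2}-EC the paths need only be edge-disjoint. We assume that G itself meets the requirements, and write opt for the optimum.

**Earlier results for general cases.** With arbitrary edge weights, factor 2 is achieved by Jain [9] for edge-connectivity requirements, and by Fleischer, Jain and Williamson [4] for vertex-connectivity requirements in {0,1,2}.

**Unweighted problems with low connectivity.** When all requirements equal 2 we obtain the classical problems 2-EC and 2-VC. Factor 3/2 for them is due to Khuller and Vishkin [10] and to Garg, Vempala and Singla [6], respectively. Later results include 5/4 for 2-EC [1], and 4/3 and 21/16 + ε for 2-VC [2, 8]. The best bounds we know are 59/48 + ε for 2-EC and 9/7 + ε for 2-VC, obtained by Jabal Ameli [7] using a result of Noguchi and Terao [15].

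Those analyses rely on every vertex having degree at least two in an optimal solution. With requirements in {1,2}, an optimal solution may have leaves, bridges and many blocks. Here the best guarantee we know is the factor 3/2 of Krysta and Kumar [13, 14].

**Our contributions.** We improve 3/2 to 13/10 + ε for both {1,2}-VC and {1,2}-EC (Theorems 1 and 2). The running time is polynomial for fixed ε, whereas the algorithm of [13] takes linear time. We do not improve the bounds of [7] for the special cases 2-EC and 2-VC.

A connected spanning subgraph on n vertices has n − 1 + β edges, where β is its cyclomatic number. We bound the optimal β from below by the number of paths in a restricted cover by paths and cycles. We compute such a cover almost optimally and turn it into a solution by adding ears.

Several ideas come from work on 2-EC and 2-VC:

- The reduction to nearly 3-connected graphs, including the deletion of an edge inside a 2-vertex cut, and the accounting by credits follow [5, 2].
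- Growing one distinguished component is used in [1].
- Triangle-free covers are used in [11], and the local search for them is from [3, 12].
- Five-cycles with two vertices of degree 2 are identified as an obstacle in [2]. Our tight hexagons adapt the 6-cycles with an isolated triple of [8].
- We reroute paths by the rotations of Pósa [17].

What is new here is a reduction and a lower bound that remain valid when the optimum has many blocks, together with an ear-adding procedure whose cost they control.

**Organization of the paper.** Section 2 begins with definitions and tools. Section 2.1 reduces both problems to nearly 3-connected instances of one common problem. Section 2.2 gives the lower bound, the algorithm and the result for {1,2}-VC. Section 2.3 treats {1,2}-EC, and Section 3 concludes.

## 2 Preliminaries

By 2-connected we mean 2-vertex-connected with at least three vertices. Degrees and neighbours refer to G unless we say otherwise. For a graph F with c components, let β(F) = |E(F)| − |V(F)| + c. We call F *cyclic* if each of its vertices and edges lies on a cycle of F. The empty graph counts as cyclic and connected. An *ear* of a subgraph K is a path that has two distinct ends in K and shares nothing else with K.

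We use three standard facts. Adding an ear to a connected graph raises β by one and preserves 2-connectivity. Deleting a chord of a cycle does not change the vertex sets of the blocks. In a 2-connected graph, a connected cyclic subgraph can be made to contain a given edge by adding one ear, or one cycle if the subgraph is empty.

**Proposition 1 ([16])** *Let S and Z be vertex sets in a digraph. The subsets of S that can be joined to Z by vertex-disjoint paths are the independent sets of a matroid.*

A *2-matching* is an edge set with maximum degree at most 2. It is *𝒯-free* if it contains no member of a given set 𝒯 of triangles.

**Proposition 2 ([12])** *Let M and M′ be 𝒯-free 2-matchings of a simple graph. Then M △ M′ can be partitioned into trails P, alternating between M and M′, such that each M △ P is a 𝒯-free 2-matching.*

**Lemma 1** *Fix η > 0. Given a 𝒯-free 2-matching M₀ of a simple graph Γ, we can find in polynomial time a 𝒯-free 2-matching containing M₀ whose size is within η|V(Γ)| of the largest such 2-matching.*

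**Proof:** Start from M₀. While possible, enlarge the current 𝒯-free 2-matching by changing at most 2/η edges outside M₀. Let M be the result and M′ an optimum. The trails of Proposition 2 avoid M₀. At least |M′| − |M| of them enlarge M, so each of these has more than 2/η edges. Together they have at most 2|V(Γ)| edges. ∎

### 2.1 Decomposing into subproblems

#### 2.1.1 A common problem

Both problems split into instances of the same problem on the blocks of G, and the optima add up [13, Lemmas 2 and 3]. A block that is a single edge is trivial. So let G be 2-connected, with n vertices.

An *instance* I = (G,T,D) consists of such a graph, a set T of *terminals*, and a set D of pairs of terminals. A subgraph is *feasible* if it is cyclic, contains T, and contains a cycle through each pair of D. Let β* be the least cyclomatic number of a feasible subgraph. A *solution* is a connected feasible subgraph.

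Fix 0 < ε ≤ 1/8 and put δ = 3/10, α = 13/10 and L = ⌈3/ε⌉. A solution F is *good* if

β(F) ≤ δ(n − 1) + αβ* + max(0, εn − 3).  (1)

Our goal is a good solution for every instance. Note that the subgraph defining β* need not be connected.

**Lemma 2** *A feasible subgraph F with c ≥ 1 components extends to a solution with cyclomatic number at most β(F) + c − 1. Moreover, some feasible subgraph with cyclomatic number β\* is connected or has no component that is a triangle.*

**Proof:** Let c ≥ 2 and let C be any component. Contract each of the other components to a node, and let X be the contracted node closest to C. No single node separates X from C, since it would be a cut vertex of G or a closer contracted node. By Menger's theorem, C has an ear through X in the contracted graph. Adding its edges keeps F feasible, lowers c, and raises β by one. This proves the first claim.

If C is a triangle, the edge between the ends of the ear has become a chord and can be deleted. Hence an optimal feasible subgraph with the fewest components satisfies the second claim. ∎

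#### 2.1.2 Decomposing at 2-vertex cuts

A *separation* consists of two vertices u, v and a partition of the other vertices into nonempty *sides* A, B with no edge between them. Two vertices of degree 2 with the same neighbours are *twins*, and the 4-cycle through them is a *twin square*. An instance is *reduced* if:

- n > 3L, and every vertex of degree 2 is a terminal;
- in every separation, u and v are nonadjacent and one side is a single vertex or a pair of twins.

**Lemma 3** *If good solutions of reduced instances can be found in polynomial time, then so can good solutions of all instances.*

**Proof:** We recurse, using the first case below that applies. For the analysis, let F be an optimal feasible subgraph as in Lemma 2.

Given a separation, let G_A and F_A be formed by the edges of G and F with an end in A. Define G_B and F_B likewise. If F_A has no u–v path, we can create one without changing β(F_A): contract the components of F_A and add the edges of a u–v path in what remains of G_A. We call this *completing* F_A.

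**Case 0: n ≤ 3L.** Find a best solution by exhaustive search. If F has c ≥ 1 components, then n ≥ 3c and β* ≥ c. So c − 1 ≤ δ(n − 1 + β*), and Lemma 2 gives (1). If F is empty there is nothing to prove.

**Case 1: some separation has uv ∈ E(G).** Delete uv. It is a chord, so G stays 2-connected. If F uses uv, then at least one of F_A, F_B contains a u–v path. Complete the other if necessary, and delete uv, which is now a chord. Thus β* does not increase.

For the remaining cases, let I/A be obtained by replacing A with one terminal w adjacent to u and v. Pairs inside A are dropped, and in other pairs a vertex of A is replaced by w. Define I/B symmetrically.

Solutions F′ of I/A and F″ of I/B can be *glued*, by deleting the new vertex from each and taking the union. A cycle through the new vertex on one side combines with any such cycle on the other side. So the result is a solution of I, with cyclomatic number β(F′) + β(F″) − 1.

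Put b = β(F_A). Say that F *passes through* if both F_A and F_B contain a u–v path. Then β* = b + β(F_B) + 1. Otherwise F *splits*: every cycle of F lies in F_A or F_B, no pair of D joins A to B, and β* = b + β(F_B). In both cases, completing F_B if necessary and adding the path uwv shows that

β*(I/A) ≤ β(F_B) + 1.  (2)

The symmetric bound holds for I/B.

**Case 2: some side A has no terminal.** Replace G_A by the edge uv and recurse. If the solution uses uv, replace it by a path through A. The value β* does not increase. If F passes through or b ≥ 1, this follows from (2). Otherwise F_A is empty and F remains feasible.

**Case 3: both sides of some separation have more than L vertices.** Solve I/A and I/B recursively and glue. They have n + 4 vertices in total, and by (2) their optima sum to at most β* + 2. The result has cyclomatic number at most

δ(n + 2) + α(β* + 2) + ε(n + 4) − 6 − 1 = δ(n − 1) + αβ* + εn + 4ε − 3.5.

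Since ε ≤ 1/8, it is good.

**Case 4: some side A has s vertices, 2 ≤ s ≤ L, and is not a pair of twins.** Find a best solution of I/B by exhaustive search, and let a + 1 be its cyclomatic number. If s = 2, the vertices of A are adjacent and a = 0. Put m = a − b. We claim that

if m ≥ 1, then s ≥ 5, b ≥ 1 and s + b ≥ 5m.  (3)

If F_A is connected, adding one ear through the new vertex gives a solution of I/B, so m ≤ 0. In general, let k components of F lie inside A. The feasible subgraph of I/B built for (2) has at most k + 1 components, so m ≤ k by Lemma 2.

Thus if m ≥ 1, then F_A and F are both disconnected, and each of the k components has at least four vertices and contains a cycle. So s ≥ 4k and b ≥ k. If k = 1, another component of F_A supplies a fifth vertex of A. This proves (3).

*Case 4a: a = 0, or (s,a) = (5,2), or a pair of D joins A to B.* Solve I/A recursively and glue. If F passes through, (2) shows that the result is good provided a ≤ δ(s − 1) + αb. This says m ≤ δ(s + b − 1), which is trivial for m ≤ 0 and otherwise follows from (3).

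If F splits, we need a ≤ δ(s − 1) + α(b − 1). Here b ≥ 1 because A contains a terminal, which settles a = 0. If (s,a) = (5,2), then b ≥ 2, since b = 1 would make F_A a single cycle and give a ≤ 1. The inequality follows from 2 ≤ 1.2 + 1.3.

*Case 4b: otherwise.* Recurse on G_B + uv. Keep the pairs that meet B, and take as terminals their vertices together with T ∩ B. The new optimum is at most β* − b, as shown by F_B + uv if F passes through and by F_B if it splits.

Extend the returned solution to contain uv and subdivide this edge. This gives a solution of I/A, which we glue. The cyclomatic number grows by at most a + 1 in all, so the result is good provided m + 1 ≤ δ(s + b). This is trivial for m < 0. For m = 0 we have b = a ≥ 1 and s ≥ 3. For m = 1, (3) and (s,a) ≠ (5,2) give s + b ≥ 7. For m ≥ 2, (3) gives δ(s + b) ≥ 1.5m ≥ m + 1.

If no case applies, the instance is reduced. The cases can be detected from the components of G − {u,v} and their sizes. Each call deletes an edge or lowers the number of vertices. Only Case 3 branches, and its two sizes satisfy (n′ − 4) + (n″ − 4) = n − 4. So the recursion takes polynomial time. ∎

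### 2.2 Application to {1,2}-VC

We now find a good solution of a reduced instance. In such an instance no two vertices of degree 2 are adjacent, since they would form a forbidden side.

**Lemma 4** *Let K be a 2-connected subgraph that is not a twin square. Suppose that a set Z of at most two vertices meets every path from a nonempty set S ⊆ V(G) ∖ Z to K. Then Z consists of two nonadjacent vertices, and S is a single vertex or a pair of twins, with neighbourhood Z.*

**Proof:** The graph G − Z is disconnected, so Z consists of two nonadjacent vertices. Some component of G − Z has at least two vertices, as otherwise we could form two sides of size at least 3. The rest of G − Z is then a single vertex or a pair of twins. Since K is not a twin square, it meets the large component. So S lies in the rest. ∎

Every cyclic subgraph that contains the twins contains all twin squares. We therefore delete from D the pairs that lie inside a twin square. A terminal is *essential* if it is not adjacent to a twin. All vertices of degree 2 are essential.

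A *cover* is a subgraph of maximum degree at most 2 that contains all essential terminals and in which each twin has degree at most 1. Its components are cycles and paths, where a single vertex counts as a path. We need to exclude certain short cycles.

- A *tight triple* consists of three pairwise nonadjacent essential terminals, none a twin, with only three neighbours in total. A *tight hexagon* is a 6-cycle containing a tight triple.
- A *hinge* is a path u a v b w in which a and b have degree 2 and neither is a twin. Its *centre* is v.
- A cycle C is *detachable at* its vertex v if every pair of D lies in C or on a cycle of G that avoids C − v.
- A cycle is *bad* if it is a triangle, a tight hexagon, or a cycle of length at most 6 that contains a hinge and is not detachable at its centre.

A *companion* of the hinge u a v b w is an essential terminal h ∉ {a,b}, not a twin, that either has degree 2 and is adjacent to one of u, v, w, or has neighbourhood exactly {u,v,w}. A hinge without companions is *lonely*.

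**Lemma 5** *Distinct lonely hinges are vertex-disjoint. A cycle of length at most 6 through a lonely hinge contains no other hinge and is not a tight hexagon.*

**Proof:** Suppose a hinge meets the lonely hinge u a v b w. One of its two vertices of degree 2 is adjacent to u, v or w, and so equals a or b. Its centre is then one of u, v, w. Hence its other vertex of degree 2 is also a or b, and the hinges coincide.

Now let t be the sixth vertex of a hexagon through the hinge. If {a,b,t} were tight, t would be a companion. If {u,v,w} were tight, t would be a cut vertex of G. ∎

The next lemma is our lower bound.

**Lemma 6** *Some cover has at most β\* paths, contains all lonely hinges, and has no bad cycle.*

**Proof:** Let F be an optimal feasible subgraph. It contains all hinges and twin squares. Root each component at a vertex that is not a twin. Consider each twin square u p v q, with twins p and q. If it is a block of F, let u be its vertex nearest the root and delete up and uq. Otherwise delete up and vq. Every twin now has degree 1.

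Let x be a non-twin vertex of a block that is not a twin square. In this block x loses one of its two edges in each twin square through x. Those two edges cannot be its only edges in the block, since the opposite corner would be a cut vertex of the block. So x keeps at least two edges of the block. In a block that is a twin square, the corner farther from the root also keeps two edges.

Hence every non-twin vertex has degree at least 2, except for roots that have become isolated. Discard these roots, say r of them, and call the result F₁.

Let each non-twin vertex of degree d in F₁ mark d − 2 of its edges, none in a lonely hinge. This is possible by Lemma 5. The unmarked edges form a cover M on V(F₁). With t twin pairs there are 2|E(F₁)| − 2|V(F₁)| + 2t marks. So the number of paths of M is

|V(F₁)| − |E(M)| ≤ |E(F₁)| − |V(F₁)| + 2t = |E(F)| − |V(F)| + r.  (4)

Choose the marks so that M has the fewest cycles, and let C be a cycle of M. Suppose a vertex x of C has degree at least 3 in F₁ and is not the centre of a lonely hinge. Move one of its marks to an incident edge of C outside the lonely hinges. This destroys C. Each vertex of C had marked all its edges outside C. So a newly unmarked edge, if there is one, is the only unmarked edge leaving V(C) and lies on no cycle. This contradicts our choice. Hence all vertices of C, except centres of lonely hinges, have degree 2 in F₁.

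Consider a vertex x of C that has degree 2 in F₁. By the deletion rule, x has degree 2 in the block of F containing C. Every other block at x is a twin square whose vertex nearest the root is x.

If all vertices of C have degree 2 in F₁, then C is therefore a block of F containing a root. In this case delete one edge of C outside the lonely hinges. Each component of F accounts for at most one discarded root or one such deletion. By (4), at most β(F) paths result.

Every remaining cycle C contains a lonely hinge, say with centre v. If C has length at most 6, then by Lemma 5 all its other vertices have degree 2 in F₁. So C is a block of F, and every other block meeting C − v is a twin square. Each pair of D lies on a cycle in a block that is not a twin square. Thus C is detachable at v, and by Lemma 5 it is not bad. ∎

#### 2.2.1 The algorithm – phase 1

The first phase computes a cover. A *hook* is a path v₀v₁v₂v₃v₄ in which v₁ and v₄ have degree 2 and v₄ is adjacent to v₀ in G. A *dumbbell* is a path x₁…x₁₂ such that x₅x₄x₃x₂x₁ and x₈x₉x₁₀x₁₁x₁₂ are hooks.

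**Lemma 7** *In polynomial time we can find a cover with at most β\* + εn/3 paths in which no component is a bad cycle or a dumbbell.*

**Proof:** Fix a maximal family 𝒲 of disjoint tight triples. Build a simple graph Γ with O(n) vertices from G as follows, declaring some edges *forced*.

1. For each lonely hinge u a v b w, subdivide the edge uw if G has one. Then delete a, v, b and add a forced edge uw. Triangles through this edge represent cycles of length 5 or 6 through the hinge.
2. For each vertex s that is not an essential terminal, including the subdivision vertices, add a new forced path s₁s₂s₃ and the edges s₁s₃, ss₁, ss₃.
3. Attach a forced pendant edge to each twin.
4. For each W ∈ 𝒲, add a new forced edge zz′ and join z to the vertices of W that are still present.

Let 𝒯 consist of the triangles of Γ that are, or represent, bad cycles of G. A 2-matching M, viewed as a spanning subgraph of Γ, has |V(Γ)| − |M| paths.

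The cover of Lemma 6 gives a 𝒯-free 2-matching with all forced edges and the same number of paths. In item 2, use the triangle s₁s₂s₃ if s is covered and the 4-cycle through s otherwise. In item 4, join z to a vertex of W that is a path end. Such a vertex exists, because six cover edges at W would form a tight hexagon. By Lemma 1 we can thus find a 𝒯-free 2-matching with all forced edges and at most β* + εn/3 paths.

Translate it back to G. Each added path in items 2–4 spans a component, or is an end segment of a path, or forms a 4-cycle with s. Delete it, together with s in the last case. Delete subdivision vertices of degree at most 1, and undo item 1. None of this increases the number of paths. If a hexagon passes through some W ∈ 𝒲, then zz′ was a path by itself, and in exchange we delete one edge of the hexagon.

We now have a cover that contains all lonely hinges. It has no triangle, no bad cycle through a lonely hinge, and no hexagon through a member of 𝒲.

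*Removing bad cycles.* Suppose a path end h, not a twin, is adjacent to a vertex x of a cycle C. We can *absorb* C by adding hx and deleting an edge of C at x. This creates no cycle and keeps the number of paths. Every bad cycle C has such a vertex h:

- If C is a tight hexagon, its triple meets some W ∈ 𝒲. So C contains two of the three neighbours of W. Some h ∈ W is a path end, and since h has at least two neighbours, it is adjacent to C.
- Otherwise C contains a hinge with a companion h. If h were on C, then C would be a tight hexagon. So h is outside C and has at most one neighbour outside C. Hence it is a path end.

Absorb the bad cycles one by one. All lonely hinges stay in the cover.

*Removing dumbbells.* In a dumbbell, one of x₆, x₇ has degree at least 3. Call it t, and let v₀…v₄ be the hook next to it. Delete tv₀; both ends of this edge have degree at least 3.

If v₄ is a twin, its partner is isolated in the cover, and we join the partner to v₀. Otherwise add v₄v₀. This closes a 5-cycle through the hinge v₂v₁v₀v₄v₃. The hinge was not in the cover before, so it has a companion h. Absorb the cycle at h. If h has degree 3, do so by adding hv₂ and deleting v₂v₃.

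The operation keeps the number of paths and the lonely hinges, and leaves no new cycle. It increases the number of cover edges incident with vertices of degree 2 in G. So after at most n repetitions no dumbbell remains. ∎

#### 2.2.2 The algorithm – phase 2

The second phase grows a 2-connected subgraph K, the *core*, which is never a twin square. It also maintains disjoint *pieces* that contain all essential terminals outside K. A piece has at least one vertex outside K and at most one vertex in K, its *root*. Each piece is a path of the cover, a cycle of the cover, or a *tail*. A tail of length l is an end segment v₀…v_l of a path of the cover, with root v₀. A twin can occur in a piece only as an end of a path or tail.

We assign credits as follows.

| Object | Credit |
|---|---|
| cycle with k vertices | 0.3k |
| path with k vertices | 1.3 + 0.3k |
| tail of length 4 that is not a hook | 1 |
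| any other tail, of length l | ⌊l/4⌋ + 1 |
| vertex outside K and all pieces | 0.2 |

The *excess* of a tail of length l is its credit minus 0.3l. It is at most e(l) = ⌊l/4⌋ + 1 − 0.3l. The values e(1), …, e(4) are 0.7, 0.4, 0.1, 0.8, and e(l + 4) = e(l) − 0.2. Thus a hook has excess 0.8, every other tail has excess at most 0.7, and

e(l) + e(l + 2) ≤ 1.2 for all l ≥ 1.  (5)

An ear of K is *clean* if, for each piece it meets, the common vertices are consecutive on the piece and include the root if there is one. After adding a clean ear to K we update the pieces:

- A piece contained in the new core disappears.
- Any other piece met in one vertex becomes or stays rooted.
- A path or tail met in at least two vertices is replaced by the tails that remain. Their roots are distinct.
- For a cycle met in at least two vertices, the remaining arc is added to K as a further ear.

The *gain* from a piece is the credit it releases, less 1 if it needed a further ear. No gain is negative. A cycle of length k met in at least two vertices gains at least 0.3k − 1. A path met in m ≥ 2 vertices gains

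1.3 + 0.3m − (total excess of the remaining tails),  (6)

which is at least 0.3. A new core vertex outside all pieces gains 0.2. A step is *paid* if the credit it releases is at least its increase in β(K). In particular, adding a clean ear of total gain at least 1 is a paid step.

**The first core.** Take a cycle that is not a twin square. If G has twins, one is formed by a twin and a path between its neighbours through the large component in the proof of Lemma 4.

Suppose the intersection of the cycle with a component of the cover is disconnected. A subpath of that component joins two parts of the intersection and otherwise avoids the cycle. Replace one of the two arcs between its ends by this subpath. The number of cycle edges outside the cover drops. No twin square arises, since the subpath contains no twin.

When this stops, take the cycle as K and update the components of the cover as for a clean ear. This costs at most 1 beyond the credit released.

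**Exits, links and routes.** Fix a piece X with at least two vertices. The component of G − X containing K − X is *outer*, and the others are *inner*. Inner components contain no vertex of a rooted piece. An *exit* is a vertex of X with a neighbour in the outer component; a root is always an exit. A *link* is an edge between two vertices of X, or a path between them through an inner component. Lemma 4 gives:

**(L)** *If a nonempty set S of non-exits of X is linked to at most two vertices of X − S, then there are exactly two, they are nonadjacent, and S is a single vertex or a pair of twins with exactly these neighbours.*

Contract every piece other than X to a node. A *core node* is a vertex or contracted piece, outside X, that contains a vertex of K. An *exit path* starts at an exit, does not return to X, and stops at the first core node.

We divide the exits into *classes*. If X is rooted, the root is one class and the other exits form a second class, which is nonempty by (L). If X is unrooted, two exits are in the same class when they do not have disjoint exit paths. Every exit has an exit path, so these are the parallel classes of a matroid, by Proposition 1.

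A *route* is a path made of links that joins two exits of different classes and uses each inner component at most once. We describe a route by its vertices on X, and say that it *covers* them.

**Lemma 8** *If a route covers a set of consecutive vertices of X, then some clean ear meets X in exactly this set.*

**Proof:** Choose each link as a path in the contracted graph. If X is rooted, one end of the route is the root; extend the other end by an exit path. Otherwise extend both ends by disjoint exit paths. Exit paths run through the outer component and so avoid the interiors of the links. Expand each contracted piece along its own edges, and in a final rooted piece continue to the root. ∎

**Lemma 9** *Let X = v₀…v_l be a tail, or a rooted cycle with one edge at its root v₀ omitted. Unless X is a hook, some route covers exactly v₀, …, v_m for some m ≥ min(l,4). Every tail admits a paid step.*

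**Proof:** Let v_i be the last exit. We may assume i < min(l,4), so R = {v_{i+1}, …, v_l} is nonempty. By (L), i ≥ 2. If v_t is linked to v_m ∈ R and v_{t+1} is an exit, then

v₀ … v_t v_m v_{m−1} … v_{t+1}

is a route, which we call a *rotation*.

Let i = 2. Since v₁ is not a twin, it is an exit, as otherwise R ∪ {v₁} violates (L). By (L) again, v₀ or v₁ is linked to some v_m with m ≥ min(l,4). A rotation finishes this case.

Let i = 3. By (L), v₁ or v₂ is an exit. So a rotation applies if R is linked to v₂, or to both v₀ and v₁. Otherwise (L) shows that R = {v₄}, that v₄ has degree 2, and that one of the following holds.

- *v₄ is adjacent to v₁.* If v₂ is an exit, rotate. Otherwise v₁ is an exit. As v₂ is not a twin, (L) applied to {v₂,v₄} shows that v₂ is linked to v₀. Take v₀v₂v₃v₄v₁.
- *v₄ is adjacent to v₀.* If v₁ is an exit, rotate. Otherwise v₂ is an exit. Since X is not a hook, v₁ has degree at least 3, so by (L) it is linked to v₃. Take v₀v₄v₃v₁v₂.

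For a tail, such a route lowers the credit by at least 1. For a hook, the route v₀…v_i already lowers the credit from 2 to at most 1. ∎

**Lemma 10** *Every path piece with at least two classes admits a paid step.*

**Proof:** By (6), it suffices to cover at least two consecutive vertices including an end of the path. It also suffices to cover at least four consecutive vertices. Indeed, the gain is then below 1 only if exactly four are covered and two hooks remain, and the path is not a dumbbell.

We may thus assume that neither end is an exit, and that exits of different classes are at distance at most 2. By (L) there are at least three exits. Let v_i and v_j be the first and last. If their classes differ, then j = i + 2 and v_{i+1} is an exit. If their classes agree, an exit of another class lies within distance 2 of both. Up to reversing the path, this leaves two cases.

*The exits v_i and v_{i+1} are in different classes.* By (L), some v_t with t < i is linked to some v_m with m > i + 1. The route v_i v_{i−1} … v_t v_m v_{m−1} … v_{i+1} covers at least four consecutive vertices.

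*We have j = i + 4, and v_{i+2} is an exit in a different class from v_i and v_j.* Consider the routes v_i v_{i+1} v_{i+2} and v_{i+2} v_{i+3} v_{i+4}. They leave tails of lengths (l, r + 2) and (l + 2, r) for some l, r ≥ 1. By (5), one choice has total excess at most 1.2. By (6) it gains at least 1. ∎

A rooted cycle of length 5 or 6 is *dormant* if it contains a hinge whose centre is its root. Since the cover has no bad cycle, a dormant cycle is detachable at its root.

**Lemma 11** *Let X be a cycle piece with at least two classes. It admits a paid step if its length is not 5 or 6, or if it is rooted and not dormant, or if it has at least three classes.*

**Proof:** If the length is at least 7, any arc between exits of different classes gains at least 1.1. For shorter cycles, a route covering all of X gains at least 1.2. Such a route exists if two consecutive exits are in different classes, so assume this does not happen. By (L), X has at least three exits. On a 4-cycle they would be consecutive, so the length is 5 or 6.

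If there are three classes, X must be a hexagon whose exits are exactly three alternate vertices. We call this the *alternating case* and treat it last.

Otherwise X is rooted and not dormant. A 5-cycle is covered by Lemma 9. So let X = v₀…v₅ with root v₀. Then v₁ and v₅ are not exits. Outside the alternating case, we may assume by symmetry that v₂ and v₃ are exits. Each of the following links gives a route covering X.

| Link | Route |
|---|---|
| v₁v₃ | v₀v₅v₄v₃v₁v₂ |
| v₁v₄ | v₀v₅v₄v₁v₂v₃ |
| v₁v₅ | v₀v₁v₅v₄v₃v₂ |
| v₂v₅ | v₀v₁v₂v₅v₄v₃ |

Suppose none exists. By (L), v₁ has degree 2. Since X is not dormant, v₅ has degree at least 3, so it is linked to v₃. If v₄ is an exit, take v₀v₁v₂v₃v₅v₄. Otherwise (L) applied to {v₄,v₅} shows that v₄ is linked to v₂, and we take v₀v₁v₂v₄v₅v₃. The links v₂v₄ and v₅v₃ do not use the same inner component, because v₂ and v₅ are not linked.

*The alternating case.* Write X = x a y b z c, with exits x, y, z. Suppose two non-exits are linked, say a and b. Then one of y a b z c x and y b a x c z is a route covering X. So assume that no two of a, b, c are linked.

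Call one of them *loose* if it is not an essential terminal or has a neighbour outside X. A loose vertex exists, since X is not a tight hexagon. We claim that some route consisting of edges covers all of X except one loose vertex w.

This is clear if the cycle neighbours of a loose vertex are in different classes. Otherwise X is rooted, say at x, and only b is loose. As X is not dormant, one of a, c has degree at least 3, say a. It is not loose, so it is adjacent to z. The route x c z a y proves the claim.

Add the ear given by Lemma 8 and update the other pieces, but do not add the arc through w. If w is not an essential terminal, leave it outside all pieces. The gain from X is then 1.6.

Otherwise w has a neighbour t in an inner component. The first ear did not touch this component, and its only other neighbours on X are exits. If t lies in a piece Y with at least two vertices, Lemma 4 gives a path from Y − t to an exit that avoids the adjacent vertices w and t. We take it to have only its first vertex in Y, and join t to that vertex along Y. If t lies in no such piece, take a path from t to an exit that avoids w.

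Stop the path at its first vertex on X, and shortcut it along the other pieces so that it meets each in a subpath. Precede it by w and by a cycle neighbour of w different from its last vertex. This is a second ear, and we update the pieces it meets as usual. It gains at least 0.2 from t or from the piece containing t. With the credit 1.8 of X, this pays for both ears. ∎

Let Ĝ be obtained by contracting all pieces, and again call a node containing a vertex of K a core node. An unrooted piece is *accessible* if Ĝ has two paths from it to distinct core nodes that share only their first node.

**Lemma 12** *A paid step exists whenever some piece is accessible, or is rooted and not dormant.*

**Proof:** Lemmas 9–11 handle rooted pieces that are not dormant. So assume all rooted pieces are dormant, and let X be accessible. If X is a single vertex, a clean ear through it gains 1.6.

Otherwise X has at least two classes. If it did not, Menger's theorem would give one node meeting all its exit paths. Accessibility excludes a node outside X, and Lemma 4 excludes a vertex of X. By Lemmas 10 and 11, we may now assume that every accessible piece is a cycle of length 5 or 6 with exactly two classes.

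By Lemma 4 and Menger's theorem, G has three disjoint paths from X to K. Two of them, Q₁ and Q₂, start at exits z₁, z₂ of the same class. One node Y outside X meets all exit paths from z₁ and z₂. So Y is a piece, Q₁ and Q₂ first enter it at different vertices, and neither meets a core node before Y.

Take disjoint exit paths P from an exit z of the other class and P₁ from z₁. Let t be the vertex at which P₁ leaves Y, or the root of Y if P₁ ends there. Some Q_j first enters Y at a vertex other than t. In the contracted graph, its part before Y avoids P and the part of P₁ after Y. Otherwise z_j would have an exit path avoiding Y.

Follow P backwards, then X from z to z_j, then Q_j up to Y, then Y to t, and finally the rest of P₁. After shortcutting Q_j along pieces, this is a clean ear meeting both X and Y in at least two vertices. The piece Y is dormant or, as it lies on this ear, accessible. So X and Y both have length at least 5, and each gains at least 0.5. ∎

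Phase 2 takes paid steps as long as Lemma 12 applies. Then, for each dormant cycle C, let U_C be the union of its inner components. We run phase 2 recursively in the subgraph induced by V(C) ∪ U_C, with core C and the pieces inside U_C. The output is the union of K and the outputs of these calls.

In a recursive call, every vertex outside the core keeps all its edges. A set separating such vertices from the core therefore does so in G as well. Hence Lemma 4, and with it Lemmas 8–12, remain valid in the call.

#### 2.2.3 Analysis and approximation guarantee

**Lemma 13** *The two phases find a good solution of a reduced instance in polynomial time.*

**Proof:** Consider the moment at which a call stops taking paid steps. All rooted pieces are dormant. We claim that every unrooted piece X lies in some U_C, and use induction on its distance in Ĝ from the core nodes.

As X is not accessible, one other node Y meets all paths from X to core nodes. By Lemma 4, Y is a piece. If Y is rooted, then X lies in U_Y. Otherwise Y is closer to the core nodes and lies in some U_C. The part from X to Y of a shortest path to a core node avoids C, so X lies in U_C too.

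The sets U_C are disjoint, since each avoids all rooted pieces and has its outside neighbours on its own cycle. Every essential terminal of the call that is outside K lies in some V(C) ∪ U_C. The same holds for any other terminal outside K. It is adjacent to a twin, which is then also outside K and so lies in some U_C.

We show by induction on the calls that each output contains the terminals of its graph, and a cycle through each pair of D inside that graph. Pairs inside K are served because K is 2-connected. Any other pair has a vertex in U_C or in C − v, for a dormant cycle C with root v. Since C is detachable at v, the pair lies in C or on a cycle avoiding C − v. In the latter case that cycle stays inside U_C ∪ {v}. In both cases the recursive call for C serves the pair.

The output is connected and cyclic, so it is a solution. Each recursive output meets K only in the root of C, and the credit of C pays for the first cycle of that call. All other steps after the first core are paid. By Lemma 7, the cyclomatic number of the output is at most

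1 + δn + α(β* + εn/3).

Since n > 9/ε, this is at most δ(n − 1) + αβ* + εn − 3.

Each paid step enlarges a core, and the recursive calls work on disjoint sets of pieces. The steps are found by graph searches and disjoint-path computations. So the running time is polynomial. ∎

**Theorem 1** *For every fixed ε > 0, there is a deterministic polynomial time (13/10 + ε)-approximation algorithm for unweighted {1,2}-VC on simple graphs.*

**Proof:** We may assume that ε ≤ 1/8 and that G is 2-connected. Let D be the set of pairs with requirement 2, and T the set of their vertices. The union of the cycles of an optimal network is feasible for (G,T,D), and has the same cyclomatic number as the network. Hence opt ≥ n − 1 + β*.

Lemmas 3 and 13 give a good solution F. Extend it to a connected spanning subgraph without creating a cycle. The result meets all requirements, and by (1) its number of edges is

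n − 1 + β(F) ≤ (α + ε)(n − 1) + αβ* ≤ (13/10 + ε) opt. ∎

### 2.3 Application to {1,2}-EC

**Theorem 2** *For every fixed ε > 0, there is a deterministic polynomial time (13/10 + ε)-approximation algorithm for unweighted {1,2}-EC on simple graphs.*

**Proof:** Again let ε ≤ 1/8 and let G be 2-connected. Let T be the set of vertices that occur in a pair with requirement 2, and let D be empty. In an optimal network every vertex of T lies on a cycle, so opt ≥ n − 1 + β*.

A good solution is connected, has no bridge, and contains T. It therefore joins any two vertices of T by two edge-disjoint paths. Extend it to a connected spanning subgraph without creating a cycle, and count edges as in Theorem 1. ∎

## 3 Conclusions

One algorithm approximates both unweighted {1,2}-connectivity problems within 13/10 + ε. Its analysis compares the solution with a cover by paths and cycles, and allows the optimum to have any number of blocks. We leave open whether requirements in {1,2} can be approximated as well as the uniform requirement 2, and whether a factor below 3/2 is possible in linear time.
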